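# Half-Integer Moments of Population Spectral Distribution and Optimal Order Tests for Non-Normal Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Population Spectral Distribution (PSD) of a $p\times p$ covariance matrix $\Sigma$ from $n\le p$ observations of $\mathbf x=\Sigma^{1/2}\mathbf w$. Here $\Sigma^{1/2}$ is the symmetric square root, $\mathbf w$ has i.i.d. standardized entries with finite fourth moment, and the eigenvalues of $\Sigma$ lie in a fixed compact subinterval of $(0,\infty)$. For every known non-normal entry law we construct estimators of the half-integer moments of the PSD. With them, testing whether $\Sigma$ has at most $k$ distinct eigenvalues, against alternatives at a small fixed Wasserstein distance, takes of order $p^{1-2/k}$ observations for fixed $k\ge3$, and $O(\log p)$ for $k=2$. The order $p^{1-2/k}$ is optimal even if $\mathbf w$ is observed too. In contrast, normal data require of order $p^{1-1/k}$ observations, and so does any test based on the Gram matrix. We also determine all weakly continuous functionals of the PSD that can be estimated consistently when $n$ lies strictly between two consecutive critical orders. If the fourth moment differs from 3 and the eighth is finite, the estimators are explicit and use only bounds on these moments, not the law itself.

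**Keywords** Covariance matrix • Cumulant • High-dimension • Minimax lower bound • Moment estimator • Order test • Population spectral distribution

## 1 Introduction

Much of the theory of large sample covariance matrices is developed in the model

$$\mathbf x_j=\Sigma^{1/2}\mathbf w_j,\qquad j=1,\dots,n,\tag{1}$$

where the $\mathbf w_j\in\mathbb R^p$ have i.i.d. standardized entries. A central object of inference is the PSD $H_p$, the empirical distribution of the eigenvalues of $\Sigma$; see [2, 6, 11, 12, 16]. Parametric estimators of $H_p$ require its *order*, which is the number of its atoms.

Qin and Li [19, 20] test the order by a Hankel determinant of estimated moments. In [20] they reduce the bias of these moment estimators when the entries have fourth moment 3. They close by observing that any other fourth moment introduces terms that involve the eigenvectors of $\Sigma$ (see [17]) and are difficult to estimate. Non-normality thus enters as a nuisance, and one hopes at best to recover the normal theory.

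We show that in model (1), when $p$ is much larger than $n$, non-normality is a source of information about the PSD, and we determine how much it provides. Let $\mathcal O_k$ denote the set of distributions with at most $k$ atoms, and consider

$$H_0: H_p\in\mathcal O_k\qquad\text{v.s.}\qquad H_1: W_1(H_p,\mathcal O_k)\ge\varepsilon,\tag{2}$$

where $W_1$ is the Wasserstein distance. For fixed $k$, small fixed $\varepsilon$, a known entry law with finite fourth moment, and eigenvalues bounded away from $0$ and $\infty$, we obtain the following sample sizes.

| Entry law | Tests allowed | Sample size for (2) |
|---|---|---|
| any non-normal law, $k=2$ | all | $O(\log p)$ |
| any non-normal law, $k\ge3$ | all | $\asymp p^{1-2/k}$ |
| normal, $k\ge2$ | all | $\asymp p^{1-1/k}$ |
| any law, $k\ge 2$ | functions of the Gram matrix | $\asymp p^{1-1/k}$ |

The first two lines are the main result. The last two are the benchmark, and we prove them as well. All the procedures cited above are functions of the Gram matrix $(\mathbf x_i'\mathbf x_j)$. Hence every test built on them loses a power of $p$ in (2) whenever the entries are not normal. The reason is that non-normal data reveal the moments $\int t^{\nu}dH_p(t)$ for $\nu=\frac12,\frac32,\dots$ in addition to the integer ones.

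The closest work on the PSD is that of Kong and Valiant [11]. Building on [13], they estimate the $L$th integer moment from $O(p^{1-2/L})$ observations. They also give a matching lower bound over all mixing matrices, with no restriction on the eigenvalues.

The closest work on the use of non-normality is that of Jung, Chung and Lee [9]. They treat (1) when $\Sigma-I$ has finite rank and, in the spirit of [18], lower the detection threshold by a constant factor through an entrywise transformation. In our problem $\Sigma$ has no low-rank structure, and the exponent changes. That non-normality identifies a mixing matrix is the principle of independent component analysis [5], but learning that matrix takes at least of order $p$ observations [1]. We use far fewer, and never estimate $\Sigma^{1/2}$ consistently in norm.

Section 2 constructs the moment estimators and Sect. 3 gives the test. Section 4 contains the optimality results and the characterization of estimable functionals. Some remarks follow in Sect. 5, and all proofs are in Sect. 6.

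## 2 Moments of a PSD and Their Estimators

Write $X=(\mathbf x_1,\dots,\mathbf x_n)$, let $A=\Sigma^{1/2}$ be the symmetric positive definite square root, and put

$$\gamma_\nu:=\int t^\nu dH_p(t)=\frac1p\operatorname{tr}A^{2\nu},\qquad \nu=0,\tfrac12,1,\tfrac32,\dots.$$

The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$, and $\circ$ is the entrywise product. A prime on a vector or matrix means transposition without conjugation.

**Assumption (a)** The sample size and the dimension satisfy $n\le p$ and $p\ge3$.

**Assumption (b)** $X=AW$, where the entries of the $p\times n$ matrix $W$ are i.i.d. copies of a variable $w$ with $Ew=0$, $Ew^2=1$ and $Ew^4<\infty$.

**Assumption (c)** The eigenvalues of $\Sigma$ lie in $[a^2,b^2]$, where $0<a<b$ are known constants.

For comparison we also consider a weaker form of (b).

**Assumption (b′)** $X=\Gamma W$, with $W$ as in (b) and an unknown $p\times p$ matrix $\Gamma$ such that $\Gamma\Gamma'=\Sigma$.

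Positive constants $c,C$ never depend on $n$, $p$, $\Sigma$ or $\Gamma$. For an integer $L\ge1$ set

$$\rho_L=\big(p^{1-2/L}/n\big)^{L/2}.$$

To estimate an integer moment, split the sample into $L$ equal parts with sample covariance matrices $S_1,\dots,S_L$, and take

$$\hat\gamma_L=p^{-1}\operatorname{tr}(S_1\cdots S_L).\tag{3}$$

This is a split-sample form of the cycle estimator of [11, 13].

For a half-integer moment we look for a map $\psi$ with $E\,\psi(\mathbf y)\mathbf y'\approx A$, where $\mathbf y$ is a fixed linear combination of two or four observations. Split the sample into $L+1$ equal parts. A pilot part is used to construct $\psi$. A second part supplies independent copies of $\mathbf y$, and $U$ denotes the average of $\operatorname{Re}\psi(\mathbf y)\mathbf y'$ over them. The other parts give $S_1,\dots,S_{L-1}$, and

$$\hat\gamma_{L-1/2}=p^{-1}\operatorname{tr}(US_1\cdots S_{L-1}).\tag{4}$$

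Every $\hat\gamma_\nu$ is truncated to $[a^{2\nu},b^{2\nu}]$. It is set to $a^{2\nu}$ if the sample is too small for the construction.

The map $\psi$ is explicit when $\kappa:=Ew^4-3\ne0$. Suppose that, for a known $K$,

$$|\kappa|\ge1/K,\qquad Ew^8\le K.\tag{5}$$

Following Good's representation of cumulants by roots of unity [7], let $\mathbf y=(\mathbf x_1+\mathrm i\mathbf x_2-\mathbf x_3-\mathrm i\mathbf x_4)/\sqrt2$. With $N=A\circ A$, one has

$$E(\mathbf y'\mathbf y)^2=\kappa\sum_i\Sigma_{ii}^2,\qquad Ey_i^2y_j^2=\kappa(N^2)_{ij},\qquad E\,y_i\{N^{-1}(\mathbf y\circ\mathbf y)\}_i\,y_j=\kappa N_{ii}^{1/2}A_{ij}.\tag{6}$$

Although $A$ need not be sparse, the rows of $N$ always have bounded $\ell_1$ norm. So $N$ can be learned by thresholding, as in [4], and the last identity in (6) then gives access to $A$. On the pilot part, whose sample covariance matrix is $S_0$, proceed as follows.

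1. Divide the average of $\operatorname{Re}(\mathbf y'\mathbf y)^2$ by $\max\{pa^4,\sum_i(S_0)_{ii}^2\}$. Let $\hat\kappa$ be a point of $\{u:1/K\le|u|\le K+3\}$ nearest to the result. A similar kurtosis estimator is used in [15].
2. Estimate each $Ey_i^2y_j^2$ by the median of $\lceil24\log p\rceil$ group means of $\operatorname{Re}y_i^2y_j^2$. Replace by zero the estimates of modulus at most $2\lambda$, where $\lambda=C_1(\log p/n)^{1/2}$ and $C_1=C_1(K,b,L)$ is large. Call the resulting matrix $\widehat\Omega$.
3. Move each eigenvalue of $\widehat\Omega/\hat\kappa$ to the nearest point of $[a^4,b^4]$, and let $\widehat N$ be the square root of the result. Define

$$\psi_i(\mathbf y)=\frac{y_i\{\widehat N^{-1}(\mathbf y\circ\mathbf y)\}_i}{\hat\kappa\,\widehat N_{ii}^{1/2}}.\tag{7}$$

For a general non-normal law, $\psi$ is built from the characteristic function in Sect. 6.2.

**Theorem 1** *Suppose that* (a) *and* (c) *hold. Fix $\nu\in\{\frac12,1,\frac32,\dots\}$ and let $L=\lceil\nu\rceil$.*

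(i) *If $\nu$ is an integer and* (b′) *holds, then $E|\hat\gamma_\nu-\gamma_\nu|\le C\rho_L$.*

(ii) *If $\nu$ is not an integer and* (b) *and* (5) *hold, then the estimator given by* (4) *and* (7) *satisfies*

$$E|\hat\gamma_\nu-\gamma_\nu|\le C\big\{\rho_L+(\log p/n)^{1/4}\big\},\qquad C=C(\nu,a,b,K).$$

(iii) *If $\nu$ is not an integer and* (b) *holds with a known non-normal law, then for every $\eta>0$ there are a constant $C$ and an estimator of the form* (4) *such that $E|\hat\gamma_\nu-\gamma_\nu|\le\eta$ whenever $n\ge C(p^{1-2/L}+\log p)$.*

No condition is placed on the eigenvectors of $\Sigma$. Part (iii) includes laws that agree with the normal law in any finite number of moments.

## 3 Test Procedure

From now on all spectral distributions, including those in $\mathcal O_k$, are supported in $[a^2,b^2]$. For such an $H$, define

$$\Lambda(H)=\begin{vmatrix}\gamma_0&\gamma_{1/2}&\cdots&\gamma_{k/2}\\ \gamma_{1/2}&\gamma_1&\cdots&\gamma_{(k+1)/2}\\ \vdots&\vdots&&\vdots\\ \gamma_{k/2}&\gamma_{(k+1)/2}&\cdots&\gamma_k\end{vmatrix},$$

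where the moments are those of $H$. This is the Gram determinant of $1,t^{1/2},\dots,t^{k/2}$ in $L^2(H)$. It vanishes on $\mathcal O_k$ and is positive elsewhere. It is the determinant of [14, 19, 20] written for $\Sigma^{1/2}$ in place of $\Sigma$, so its highest moment is $\gamma_k$ rather than $\gamma_{2k}$.

By continuity and weak compactness,

$$\Lambda_\varepsilon:=\inf\{\Lambda(H):W_1(H,\mathcal O_k)\ge\varepsilon\}>0.$$

Let $\widehat\Lambda$ be the determinant formed from the estimators of Sect. 2, and reject $H_0$ when $\widehat\Lambda>\Lambda_\varepsilon/2$. The *risk* of a test is the sum of its largest type I and type II error probabilities in (2).

**Theorem 2** *Suppose that* (a)–(c) *hold with a known non-normal law, and fix $k\ge2$ and $\varepsilon,\eta>0$. With the estimators of Theorem 1 tuned to a small enough fixed accuracy, the test has risk at most $\eta$ whenever*

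$$n\ge C\,(p^{1-2/k}+\log p).$$

*Under* (5)*, the same holds for the explicit test based on* (7)*, which depends on the law only through $K$.*

## 4 Optimality

We compare the non-normal model (b) with three *benchmark settings*:

- (B1) Assumption (b) with normal $w$.
- (B2) Assumption (b′) with any given law of $w$.
- (B3) Assumption (b) with any given law of $w$, when only $X'X$ may be used.

Let $n_k(p)$ be the smallest sample size at which some test of (2) has risk at most $1/3$ under (c). The law of $w$ is fixed and known throughout this section.

**Theorem 3** *Fix $k\ge2$. There is $\varepsilon_0=\varepsilon_0(k,a,b)>0$ such that the following hold for each fixed $\varepsilon\in(0,\varepsilon_0]$, as $p\to\infty$.*

(i) *Under* (b) *with non-normal $w$, we have $n_2(p)=O(\log p)$ and*

$$n_k(p)\asymp p^{1-2/k},\qquad k\ge3.$$

*The lower bound remains valid if $W$ is observed together with $X$.*

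(ii) *In each benchmark setting, $n_k(p)\asymp p^{1-1/k}$.*

Thus, for $k\ge 3$ and up to a constant factor, any fixed departure from normality is worth as much as seeing the latent variables. The term $\rho_L$ in Theorem 1 cannot be improved either.

**Theorem 4** *Suppose that* (b) *and* (c) *hold, with any entry law. Fix $\nu\in\{\frac12,1,\dots\}$ and let $L=\lceil\nu\rceil$. If $n\le cp$, then every estimator $\tilde\gamma$, even one that uses $W$, satisfies $\sup_\Sigma E|\tilde\gamma-\gamma_\nu|\ge c\min(1,\rho_L)$.*

The next theorem shows that the half-integer moments are all that is gained. Call a functional $\Phi$ *estimable* if some estimator of $\Phi(H_p)$ is consistent as $p\to\infty$, uniformly under (c).

**Theorem 5** *Fix an integer $J\ge2$ and let $n=n(p)$ satisfy*

$$\frac{n}{p^{1-2/J}+\log p}\to\infty,\qquad \frac n{p^{1-2/(J+1)}}\to0.\tag{8}$$

*Let $\Phi$ be a weakly continuous real functional on the distributions on $[a^2,b^2]$.*

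(i) *Under* (b) *with non-normal $w$, $\Phi$ is estimable if and only if it is a function of $\gamma_{1/2},\gamma_1,\gamma_{3/2},\dots,\gamma_J$.*

(ii) *In each benchmark setting, $\Phi$ is estimable if and only if it is a function of $\gamma_1,\gamma_2,\dots,\gamma_J$.*

*In both parts, necessity uses only the second condition in* (8)*.*

For example, Theorem 1 makes $\gamma_{1/2}=p^{-1}\operatorname{tr}\Sigma^{1/2}$ estimable from non-normal data as soon as $n/\log p\to\infty$. Since $\sqrt t$ is not a polynomial, $\gamma_{1/2}$ is not a function of finitely many integer moments. So it is not estimable from normal data when $n\le p^\alpha$, for any fixed $\alpha<1$.

## 5 Conclusions and Remarks

Among all entry laws allowed by (b), the normal law is the only one for which problem (2) requires of order $p^{1-1/k}$ observations. Every other law doubles the number of accessible moments.

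The same gain appears in estimation. The map $H\mapsto(\gamma_{1/2},\gamma_1,\dots,\gamma_{k-1/2})$ is continuous on the compact set $\mathcal O_k$, and it is injective by the Vandermonde determinant. Hence its inverse is continuous. By Theorem 1, a PSD of order at most $k$ can be estimated consistently from non-normal data when $n\gg p^{1-2/k}+\log p$. The condition given in [11], under (b′), is $n\gg p^{1-2/(2k-1)}$.

The symmetry of the square root is essential, as setting (B2) shows. Models (b) and (b′) lead to the same limiting spectral distribution, yet they have different minimax exponents. Model (b) arises, for instance, when independent shocks pass through a symmetric positive definite filter, as in a spatial autoregression with symmetric weights.

Several questions are left open. We do not know whether $n_2(p)$ is bounded for non-normal data. The estimator in Theorem 1(iii) requires the entry law, and we make no claim about its computational cost. We have not optimized the dependence on $k$ and $\varepsilon$, and we claim no improvement when $p/n$ stays bounded.

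## 6 Proofs

We use the following form of the median-of-means bound, a consequence of the Chebyshev and Hoeffding inequalities. If a variable has variance at most $v$, then the median of $G$ independent group means, each of size $s$, is within $2(v/s)^{1/2}$ of its expectation with probability at least $1-e^{-G/8}$.

### 6.1 Proof of Theorem 1(i) and (ii)

If the sample is too small for the construction, the asserted bounds are trivial by truncation. Otherwise every part has size $n_0\asymp n$.

**Lemma 1** *Under* (a), (b′) *and* (c)*, for every fixed $j\ge1$ and every deterministic real matrix $M$,*

$$E|\operatorname{tr}(MS_1\cdots S_j)-\operatorname{tr}(M\Sigma^j)|^2\le Cn^{-1}(p/n)^{j-1}\|M\|_F^2.$$

*Proof* Since $Ew^4<\infty$, we have $\operatorname{Var}(\mathbf x_1'M\mathbf x_1)\le C\|\Gamma'M\Gamma\|_F^2$. Hence $\operatorname{Var}\operatorname{tr}(MS_h)\le C\|M\|_F^2/n$. Applying this to each entry of $MS_h$ and summing gives $E\|MS_h\|_F^2\le C(p/n)\|M\|_F^2$. Now use

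$$S_1\cdots S_j-\Sigma^j=\sum_{h=1}^jS_1\cdots S_{h-1}(S_h-\Sigma)\Sigma^{j-h}.$$

In the $h$th term, apply the first bound to $S_h$ and then the second to $S_{h-1},\dots,S_1$, conditioning each time on the earlier factors. ∎

Part (i) is the case $M=I$, $j=L$. For half-integer moments we apply the next lemma conditionally on the pilot part.

**Lemma 2** *Assume* (a)–(c)*. Let $\psi$ be deterministic, with $E|\psi_i(\mathbf y)y_j|^2\le C_0$ for all $i,j$. Suppose that $B=E\psi(\mathbf y)\mathbf y'$ is real and $\|B\|_F^2\le C_0p$. Then*

$$E|\hat\gamma_{L-1/2}-\gamma_{L-1/2}|\le C\big(p^{-1/2}\|B-A\|_F+n^{-1/2}+\rho_L\big).$$

*Proof* We have $E\|U\|_F^2\le\|B\|_F^2+Cp^2/n\le Cp^2/n$. By Lemma 1, replacing $S_1\cdots S_{L-1}$ by $\Sigma^{L-1}$ in (4) costs at most $C\rho_L$. Next,

$$E|\mathbf y'\Sigma^{L-1}\psi(\mathbf y)|^2\le CE|\mathbf y|^2|\psi(\mathbf y)|^2\le Cp^2,$$

so replacing $U$ by $B$ costs at most $Cn^{-1/2}$. Finally, $p^{-1}|\operatorname{tr}\{(B-A)\Sigma^{L-1}\}|\le Cp^{-1/2}\|B-A\|_F$. ∎

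We turn to (ii). Write $\mathbf y=A\xi$. The entries of $\xi$ are i.i.d. copies of $(w_1+\mathrm iw_2-w_3-\mathrm iw_4)/\sqrt2$. By additivity of cumulants, $E\xi_1=E\xi_1^2=E\xi_1^3=0$ and $E\xi_1^4=\kappa$. Therefore

$$Ey_iy_jy_hy_l=\kappa\sum_sA_{is}A_{js}A_{hs}A_{ls}.\tag{9}$$

The entries of $N$ are nonnegative, and its $i$th row sums to $\Sigma_{ii}\le b^2$. Since $N$ is a principal submatrix of $A\otimes A$, its eigenvalues lie in $[a^2,b^2]$. The identities (6) now follow from (9).

For real $M$, the real and imaginary parts of $\xi'M\xi$ are centered quadratic forms in $4p$ independent copies of $w$. When $Ew^8\le K$, the fourth moment of such a form is at most $C$ times the fourth power of the Frobenius norm of its matrix [3, Lemma B.26]. Thus

$$E|\xi'M\xi|^4\le C\|M\|_F^4.\tag{10}$$

In particular, $E|y_i|^8\le C$ and $E|\mathbf y'\mathbf y|^4\le Cp^2$.

*The pilot estimates.* The numerator and denominator in Step 1 differ from $\kappa\sum_i\Sigma_{ii}^2$ and $\sum_i\Sigma_{ii}^2$ by at most $Cpn^{-1/2}$ in mean absolute value. The denominator is at least $pa^4$, and the final projection at most doubles the error. Hence $E|\hat\kappa-\kappa|\le Cn^{-1/2}$.

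Put $\Omega=\kappa N^2$, so that $\sum_{i,j}|\Omega_{ij}|\le|\kappa|b^4p$. For large $C_1$, all the medians in Step 2 are within $\lambda$ of their targets with probability at least $1-1/p$. On this event $|\widehat\Omega_{ij}-\Omega_{ij}|\le3\min(\lambda,|\Omega_{ij}|)$, and so

$$\|\widehat\Omega-\Omega\|_F^2\le9\lambda\sum_{i,j}|\Omega_{ij}|\le C\lambda p.$$

Step 3 applies a Lipschitz function to the eigenvalues, and this function maps $N^2$ to $N$. Such a map of symmetric matrices is Lipschitz in the Frobenius norm with the same constant, as one sees by expanding in the two eigenbases. Also $\|\widehat N-N\|_F\le C\sqrt p$ always. It follows that

$$E\,p^{-1/2}\|\widehat N-N\|_F\le C(\lambda^{1/2}+n^{-1/2}+p^{-1})\le C(\log p/n)^{1/4}.$$

*The map $\psi$.* Condition on the pilot part. By (7) and (9), $B=PA$, where

$$P=\frac{\kappa}{\hat\kappa}\operatorname{diag}(\widehat N_{ii}^{-1/2})\,\big\{A\circ(\widehat N^{-1}N)\big\}.$$

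If $\widehat N=N$ and $\hat\kappa=\kappa$, then $P=I$, because $N_{ii}^{1/2}=A_{ii}$. The entries of $A$ are bounded by $b$, and the eigenvalues and diagonal entries of $\widehat N$ lie in $[a^2,b^2]$. Hence

$$\|B-A\|_F\le b\|P-I\|_F\le C\big(\|\widehat N-N\|_F+\sqrt p\,|\hat\kappa-\kappa|\big).$$

In particular, $\|B\|_F\le C\sqrt p$.

If $z$ is the $i$th column of $\widehat N^{-1}$, then $\{\widehat N^{-1}(\mathbf y\circ\mathbf y)\}_i=\xi'A\operatorname{diag}(z)A\xi$. The matrix of this form has Frobenius norm at most $b^2/a^2$. So (10) and Hölder's inequality give $E|\psi_i(\mathbf y)y_j|^2\le C$. Lemma 2 now proves (ii). ∎

### 6.2 Proof of Theorem 1(iii)

Here we take $\mathbf y=(\mathbf x_1-\mathbf x_2)/\sqrt2=A\xi$. The entries of $\xi$ are i.i.d. and symmetric, with variance 1 and finite fourth moment. They are not normal, by Cramér's theorem that independent summands of a normal variable are normal (see [10]).

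Choose $u_1>0$ such that $E\cos(u\xi_1)\ge1/2$ for $|u|\le u_1$, and on this interval put

$$g(u)=\log E\cos(u\xi_1)+u^2/2.$$

The function $g$ is even and of class $C^4$, and $|g^{(j)}(u)|\le C|u|^{4-j}$ for $j=0,1,2$. None of $g,g',g''$ vanishes identically near $0$. Otherwise $\xi_1$ would have all the moments of the standard normal law, and would be normal.

Let $r_0=u_1/b$, and let $\mathcal A_p$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[a,b]$. For $|t|\le r_0$ we have $E\cos(t'\mathbf y)\ge c_0>0$ and

$$G_A(t):=\sum_lg\{(At)_l\}=\log E\cos(t'\mathbf y)+\tfrac12E(t'\mathbf y)^2.\tag{11}$$

For an integer $R\ge1$, let $T_R$ be the set of $t\in2^{-R}\mathbb Z^p$ with $|t|\le r_0$ and at most $R$ nonzero coordinates. The following lemma is a dimension-free form of the Darmois–Skitovich argument [5, 10].

**Lemma 3** *For every $\delta>0$ there is $R$ such that, for all $p$ and all $A,\tilde A\in\mathcal A_p$,*

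$$\max_{t\in T_R}|G_A(t)-G_{\tilde A}(t)|\le1/R\quad\Longrightarrow\quad\max_{i,j}|A_{ij}-\tilde A_{ij}|\le\delta.$$

*Proof* Suppose that a counterexample $(A_R,\tilde A_R)$ exists for every $R$. Extend both matrices by an infinite diagonal block $aI$, which preserves the hypothesis.

We first relabel the coordinates. Give the labels 1 and 2 to two indices that include the row and column of a violating entry. Fix a sequence $i_s\le s$, independent of $R$, in which every positive integer occurs infinitely often. After $s$ labels have been used, give label $s+1$ to an unlabelled index $l$ that maximizes $(A_R)_{i_sl}^2+(\tilde A_R)_{i_sl}^2$.

All rows have norm at most $b$. So once row $i$ has been used $h$ times, every unlabelled $l$ satisfies $(A_R)_{il}^2+(\tilde A_R)_{il}^2\le2b^2/h$. Indices that are never labelled therefore have zero entries in all labelled rows, and we discard them. Now, for each $i$,

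$$\sup_R\sup_{l>s}\big(|(A_R)_{il}|+|(\tilde A_R)_{il}|\big)\to0\qquad(s\to\infty).\tag{12}$$

Along a subsequence the matrices converge entrywise. The limits $A_*$ and $\tilde A_*$ are symmetric operators on $\ell^2$ with spectra in $[a,b]$, and $A_*\ne\tilde A_*$.

For any vector $v$ in the domain considered, $\sum_{l>s}|g(v_l)|\le C|v|^2\sup_{l>s}v_l^2$. Together with (12), this shows that $G_{A_R}(t)\to G_{A_*}(t)$ for every finitely supported $t$ with $|t|\le r_0$, and likewise for $\tilde A_R$. Hence $G_{A_*}=G_{\tilde A_*}$ at all such dyadic $t$, and by continuity on the whole ball. With the invertible operator $M=\tilde A_*A_*^{-1}$, we obtain

$$\sum_lg(v_l)=\sum_lg\{(Mv)_l\}\qquad\text{for all small }v\in\ell^2.\tag{13}$$

Differentiate (13) in $v_i$ and $v_j$, where $i\ne j$. This can be done term by term, since $g''$ is bounded and the columns of $M$ are in $\ell^2$. The result is

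$$\sum_lg''\{(Mv)_l\}M_{li}M_{lj}=0.$$

Choose $v$ so that $Mv=ue_l$, where $u$ is small and $g''(u)\ne0$. Then $M_{li}M_{lj}=0$. Thus each row of $M$ has at most one nonzero entry. By invertibility, each row and each column has exactly one.

If $\theta$ is such an entry, (13) gives $g(u)=g(\theta u)$ for all small $u$. If $|\theta|\ne1$, iteration would force $g=0$ near $0$. So $M$ is a signed permutation, and $\tilde A_*^2=A_*M'MA_*=A_*^2$. Uniqueness of the positive square root gives $\tilde A_*=A_*$, a contradiction. ∎

Fix $\delta\in(0,1)$. Below, $C$ does not depend on $\delta$, while $C_\delta$ may.

*Step 1: an entrywise estimate of $A$.* Take $R$ from Lemma 3 for accuracy $\delta^2$. The set $T_R$ has at most $C_\delta p^R$ elements, and $\cos(t'\mathbf y)$ and $(t'\mathbf y)^2$ have bounded variances. Suppose $n\ge C_\delta\log p$. By (11) and medians of means, half of the pilot part yields $\widehat G$ such that $\max_{T_R}|\widehat G-G_A|\le1/(2R)$ with probability at least $1-\delta$. Let $\tilde A$ minimize $\max_{T_R}|\widehat G-G_{\tilde A}|$ over $\mathcal A_p$. On the event just described, Lemma 3 gives $\max_{i,j}|A_{ij}-\tilde A_{ij}|\le\delta^2$.

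*Step 2: isolating the latent coordinates.* Fix $u_0\in(0,ar_0]$ with $g'(u_0)\ne0$. Let $t^{(i)}$ minimize

$$\tfrac12t'\tilde At-u_0t_i+\delta|t|_1\qquad\text{over }t\in\mathbb R^p.$$

At $t=t^{(i)}$, the optimality conditions give $|\tilde At-u_0e_i|_\infty\le\delta$ and $t'\tilde At+\delta|t|_1=u_0t_i$. Therefore $|t^{(i)}|\le u_0/a\le r_0$ and $|t^{(i)}|_1\le u_0^2/(a\delta)$. The vector $v=At^{(i)}$ then satisfies $|v|\le u_1$ and $|v-u_0e_i|_\infty\le C\delta$. Apply $g'$ coordinatewise. Since $g'$ is Lipschitz and $|g'(u)|\le C|u|^3$,

$$|g'(v)-g'(u_0)e_i|\le C\delta.\tag{14}$$

*Step 3: the map $\psi$.* Let $\chi_i=E\cos(\mathbf y't^{(i)})\ge c_0$, with $t^{(i)}$ held fixed. By Hoeffding's inequality, the other half of the pilot part gives estimates $\hat\chi_i\ge c_0$ such that $\max_i|\hat\chi_i-\chi_i|\le\delta$ with probability at least $1-\delta$. Put

$$\psi_i(\mathbf y)=\frac{\mathbf y't^{(i)}-\hat\chi_i^{-1}\sin(\mathbf y't^{(i)})}{g'(u_0)}.$$

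Differentiating $E\cos(v'\xi)=\exp\{-|v|^2/2+\sum_lg(v_l)\}$ in $v$ gives $E\,\xi\sin(v'\xi)=\chi_i\{v-g'(v)\}$. Hence, given the pilot part,

$$E\,\psi_i(\mathbf y)\xi=\frac{v-(\chi_i/\hat\chi_i)\{v-g'(v)\}}{g'(u_0)}.$$

By (14), this vector is within $C\delta$ of $e_i$. Since $B=E\{\psi(\mathbf y)\xi'\}A$, we get $\|B-A\|_F\le C\delta\sqrt p$. Moreover $E|\psi_i(\mathbf y)y_j|^2\le C$, because $Ew^4<\infty$.

These bounds hold outside an event of probability $2\delta$, and on that event the error is bounded by truncation. So Lemma 2 gives

$$E|\hat\gamma_\nu-\gamma_\nu|\le C(\delta+n^{-1/2}+\rho_L).$$

It remains to take $\delta$ small and then the constant in the sample size large. ∎

### 6.3 Proof of Theorem 2

The estimated moments lie in a bounded set, on which the determinant is Lipschitz. An error of either type implies $|\widehat\Lambda-\Lambda(H_p)|\ge\Lambda_\varepsilon/2$. By Markov's inequality, the risk is at most

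$$C\Lambda_\varepsilon^{-1}\sum_{\nu\le k}\sup_\Sigma E|\hat\gamma_\nu-\gamma_\nu|.$$

Every term has $\lceil\nu\rceil\le k$, so Theorem 1 applies. ∎

### 6.4 A Bound in Total Variation

All the lower bounds come from moving the spectrum along a path on which its low moments stay fixed. Paths of this kind are also used by Yang [22], for linear sketches of matrices. We control the derivative along the path by the Stein–Haff integration by parts [8], applied to several independent Wishart matrices.

Set $d=2$ for the experiment in which (b) holds and $(W,X)$ is observed. Set $d=1$ for the benchmark settings. Let $\mathcal I=[a^{2/d},b^{2/d}]$ and fix $L\ge1$. Call continuous, piecewise $C^1$ curves $t_1,\dots,t_m:[0,1]\to\mathcal I$ *admissible* if

- (P1) $\sum_st_s(\tau)^j$ is constant in $\tau$ for each integer $1\le j\le d(L-1)$;
- (P2) some $d+1$ of the curves, called the reference curves, take distinct values at every $\tau$.

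Let $q=\lfloor p/m\rfloor$. Let $D_\tau$ be the $p\times p$ diagonal matrix in which each $t_s(\tau)$ fills a block of $q$ entries, the remaining entries being equal to $t_1(0)$.

**Lemma 4** *Fix an admissible family. There are priors under which $\Sigma$ has the same eigenvalues as $D_\tau^d$, and for which the laws $P_\tau$ of the observation satisfy*

$$\operatorname{TV}(P_0,P_\tau)\le C\tau/\rho_L\qquad\text{for }0\le\tau\le1\text{ and }n\le cp.$$

*Proof* *Step 1: reduction to Wishart matrices.* Let $G$ be a $p\times n$ standard normal matrix with rows $\mathbf g_i'$, and put $Y_j=G'D_\tau^jG$ and $Y=(Y_0,\dots,Y_d)$. We show that $P_\tau$ is the image of the law of $Y$ under a Markov kernel that does not depend on $\tau$.

Let $O$ be a Haar orthogonal matrix independent of $W$, and write $W=QR$, where $Q$ is $p\times n$ and $Q'Q=I$. The frame $F=O'Q$ is independent of $W$ and has the law of $GY_0^{-1/2}$. So the matrices $Z_j=F'D_\tau^jF$, $1\le j\le d$, can be generated from $Y$.

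For $d=2$, take $A=OD_\tau O'$. Then

$$AQ=QZ_1+(I-QQ')AQ,$$

and the last term has Gram matrix $Z_2-Z_1^2$. Given $W$, the law of $AQ$ is invariant under the orthogonal maps that fix the columns of $Q$. These maps act transitively on the matrices with columns orthogonal to $Q$ and a prescribed Gram matrix. Hence the law of $X=AQR$ given $(W,Z_1,Z_2)$ does not depend on $\tau$.

For (B3), take $\Sigma=OD_\tau O'$, so that $X'X=R'Z_1R$. For (B2), take $\Gamma=O_1D_\tau^{1/2}O'$ with an independent Haar matrix $O_1$. Then $X'X$ is as before, and $X$ is generated from $X'X$ by a uniform rotation. For normal $w$, the law of $\Gamma W$ depends only on $\Gamma\Gamma'$, which covers (B1).

It is now enough to prove that

$$\Big|\frac d{d\tau}Ef(Y)\Big|\le Cp(n/p)^{L/2}=C/\rho_L\tag{15}$$

for every smooth compactly supported $f$ with $|f|\le1$.

*Step 2: cancellation.* Let $\partial_j$ be the symmetric matrix of differential operators such that the derivative with respect to $Y_j$ in a symmetric direction $M$ is $\operatorname{tr}(M\partial_j)$. Put

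$$\nabla(t)=\sum_{j=0}^dt^j\partial_j,\qquad \widetilde\nabla(t)=\frac d{dt}\nabla(t).$$

All entries of these matrices commute. Let $\lambda_i$ be the $i$th diagonal entry of $D_\tau$, and let a dot denote $d/d\tau$. Then

$$\frac d{d\tau}Ef(Y)=\sum_i\dot\lambda_i\,E\,\mathbf g_i'\{\widetilde\nabla(\lambda_i)f\}(Y)\,\mathbf g_i .$$

For any matrix $\mathcal K$ of constant-coefficient differential operators, Gaussian integration by parts in $\mathbf g_i$ gives

$$E\,\mathbf g_i'(\mathcal Kf)\mathbf g_i=E\operatorname{tr}(\mathcal Kf)+2E\,\mathbf g_i'\{\mathcal K\nabla(\lambda_i)f\}\mathbf g_i .$$

Using this identity $L-1$ times, we obtain

$$\begin{aligned}\frac d{d\tau}Ef(Y)={}&\sum_{h=1}^{L-1}2^{h-1}E\Big[\sum_i\dot\lambda_i\operatorname{tr}\{\widetilde\nabla(\lambda_i)\nabla(\lambda_i)^{h-1}\}\Big]f(Y)\\&+2^{L-1}\sum_i\dot\lambda_i\,E\,\mathbf g_i'\{\widetilde\nabla(\lambda_i)\nabla(\lambda_i)^{L-1}f\}(Y)\,\mathbf g_i .\end{aligned}\tag{16}$$

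The operator in square brackets equals $h^{-1}\frac d{d\tau}\sum_i\operatorname{tr}\nabla(\lambda_i)^h$. Now $\operatorname{tr}\nabla(t)^h$ is a polynomial in $t$ of degree at most $d(L-1)$, with fixed operators as coefficients. By (P1), the first line of (16) vanishes.

*Step 3: the remainder.* Cut each block of $q$ indices into two nearly equal halves. The second line of (16) is a combination, with bounded coefficients, of $2m$ terms

$$E\operatorname{tr}\big[\{\widetilde\nabla(t)\nabla(t)^{L-1}f\}(Y)\,V_0\big],\tag{17}$$

where $t\in\mathcal I$ and $V_0=\sum\mathbf g_i\mathbf g_i'$ is a sum over one half block.

By Lagrange interpolation and (P2), both $\nabla(t)$ and $\widetilde\nabla(t)$ are combinations, with bounded coefficients, of the operators $\nabla(t_s)$ of the reference curves. So in (17) we may replace the product of operators by $\nabla(t_{s_1})\cdots\nabla(t_{s_L})$, where each $s_h$ is a reference index.

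Let $r=\lfloor q/(2L)\rfloor$. If $c$ is small, then $r\ge2n+6$. For $h=1,\dots,L$, choose $r$ indices in block $s_h$, in such a way that these sets are disjoint from one another and from the indices of $V_0$. Let $V_h$ be the sum of $\mathbf g_i\mathbf g_i'$ over the $h$th set. Then $V_0,V_1,\dots,V_L$ are independent. For $h\ge1$, the matrix $V_h$ is standard Wishart with $r$ degrees of freedom, and $\nabla(t_{s_h})$ acts on functions of $Y$ as the gradient with respect to $V_h$.

The density of $V_h$ is proportional to $(\det V)^{(r-n-1)/2}e^{-\operatorname{tr}V/2}$ on the positive definite cone. Extended by zero, it is of class $C^1$. Integrating by parts once in each $V_h$ turns our term into

$$E\{f(Y)\operatorname{tr}(\sigma_1\cdots\sigma_LV_0)\},\qquad \sigma_h=\tfrac12\{I-(r-n-1)V_h^{-1}\}.$$

The inverse Wishart moments [21] are $EV_h^{-1}=I/(r-n-1)$ and

$$\operatorname{Cov}\{(V_h^{-1})_{ij},(V_h^{-1})_{uv}\}=\frac{2\delta_{ij}\delta_{uv}+(r-n-1)(\delta_{iu}\delta_{jv}+\delta_{iv}\delta_{ju})}{(r-n)(r-n-1)^2(r-n-3)}.$$

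Thus $E\sigma_h=0$ and, for symmetric $M$,

$$E\{\operatorname{tr}(\sigma_hM)\}^2=\frac{(\operatorname{tr}M)^2+(r-n-1)\|M\|_F^2}{2(r-n)(r-n-3)}\le\frac2r\|M\|_F^2 .$$

The inequality extends to all $M$ by symmetrization. Applied to each entry of $\sigma_hM$, it gives $E\|\sigma_hM\|_F^2\le(2n/r)\|M\|_F^2$. Also $E\|V_0\|_F^2\le qn(q+n+1)\le3nq^2$. By independence,

$$E\{\operatorname{tr}(\sigma_1\cdots\sigma_LV_0)\}^2\le\frac2r\Big(\frac{2n}r\Big)^{L-1}3nq^2=3q^2\Big(\frac{2n}r\Big)^L .$$

Since $q\asymp r\asymp p$, this proves (15). ∎

### 6.5 Proofs of Theorems 3 and 4

The upper bounds in Theorem 3(i) follow from Theorem 2. For the upper bound in (ii), repeat the argument of Sect. 6.3 with $\det(\hat\gamma_{i+j})_{0\le i,j\le k}$, using Theorem 1(i) for $L\le2k$. This test is valid under (b′), and the estimators (3) are functions of $X'X$.

For the lower bounds we use Chebyshev points; compare the moment-matching construction in [11]. Write $\mathcal I=[\alpha-\beta,\alpha+\beta]$ and put

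$$z_s(\theta)=\alpha+\beta\cos\frac{\theta+2\pi s}{m},\qquad s=0,\dots,m-1.\tag{18}$$

Expanding the cosines in exponentials shows that $\sum_sz_s(\theta)^j$ does not depend on $\theta$ for $j<m$. For $j=m$, it equals a constant plus $2^{1-m}m\beta^m\cos\theta$.

*Theorem 3.* Take $m=2k$ and $\theta=\pi(1-\tau)$. There are $k$ distinct points at $\tau=0$ and $k+1$ at $\tau=1$. The curves with $0\le s\le k-1$ never meet, because their angles are distinct and lie in $[0,\pi)$. The family is therefore admissible in the following two cases:

- $d=2$, $L=k$ and $k\ge3$;
- $d=1$, $L=2k$ and $k\ge2$.

At $\tau=0$ the null hypothesis holds. At $\tau=1$ the PSD converges to a distribution with $k+1$ atoms. Let $\varepsilon_0$ be half the distance from this limit to $\mathcal O_k$, minimized over $d\in\{1,2\}$. Then the alternative holds at $\tau=1$ for large $p$. By Lemma 4, every test has risk at least $1-C/\rho_L$. This exceeds $1/3$ when $n\le cp^{1-2/L}$, which gives both lower bounds. ∎

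*Theorem 4.* Take $d=2$, and use (18) with $m=2\nu$ and $\theta=\pi/2+\tau$. Add three distinct constant curves as reference curves. The family is admissible, since $2(L-1)<2\nu$. Between times $0$ and $\tau$, the moment $\gamma_\nu$ changes by at least $c\tau$. Take $\tau$ to be a small multiple of $\min(1,\rho_L)$, so that $\operatorname{TV}(P_0,P_\tau)\le1/2$. The mean absolute errors of any estimator under the two priors then sum to at least $c\tau/2$. ∎

### 6.6 Proof of Theorem 5

*Sufficiency.* By Theorem 1, the listed moments can be estimated uniformly consistently; in part (iii) of that theorem, let $\eta$ tend to zero slowly. The moment map sends the compact space of distributions continuously onto a compact set $\mathcal M$. So $\Phi$, regarded as a function on $\mathcal M$, is continuous. Evaluate it at the point of $\mathcal M$ nearest to the estimated moments.

*Necessity.* Suppose that two distributions share the listed moments but have different values of $\Phi$. Take $d=2$ in (i) and $d=1$ in (ii). Let $\mu_0,\mu_1$ be the images of the two distributions under $t\mapsto t^{1/d}$. They are supported in $\mathcal I$ and share their first $M=dJ$ moments, where $M\ge d+1$. We construct an admissible family for $L=J+1$ whose endpoints are arbitrarily close to $\mu_0$ and $\mu_1$.

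For a finite list $z$ of real numbers, write $\Pi(z)=(\sum_hz_h^j)_{1\le j\le M}$. Fix $z^0\in\mathbb R^M$ with distinct coordinates in the interior of $\mathcal I$. The Jacobian of $\Pi$ at $z^0$ is a nonzero multiple of a Vandermonde determinant. Hence $\Pi$ has a smooth local inverse on a ball around $\Pi(z^0)$, whose values have distinct coordinates in $\mathcal I$.

Fix $\delta\in(0,1)$. Choose lists $u,v\in\mathcal I^s$ whose empirical distributions tend to $\mu_0,\mu_1$ as $s\to\infty$. Then $e_s:=|\Pi(u)-\Pi(v)|/s\to0$. Start with $s$ copies of $u$ and move them linearly to $v$, one copy after another. The change $\Delta(\tau)$ in the value of $\Pi$ on these $s^2$ curves satisfies

$$\sup_\tau|\Delta(\tau)|\le s^2e_s+Cs=o(s^2).$$

Now add $\ell=\lceil\delta s^2\rceil$ copies of the $M$ curves

$$z(\tau)=\Pi^{-1}\{\Pi(z^0)-\Delta(\tau)/\ell\},$$

which are well defined for large $s$. They cancel $\Delta(\tau)$, so (P1) holds. They also provide the reference curves for (P2).

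For large $s$, the added curves form a fraction at most $2M\delta$ of the family. Take $\delta$ small and then $s$ large, and keep both fixed. By continuity, the values of $\Phi(H_p)$ at $\tau=0$ and $\tau=1$ have different limits as $p\to\infty$. On the other hand, Lemma 4 and the second condition in (8) give

$$\operatorname{TV}(P_0,P_1)\le C/\rho_{J+1}\to0.$$

No estimator can be consistent under both priors. ∎
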